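\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,geometry,xcolor}
\usepackage[round,authoryear]{natbib}
\usepackage{tikz}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\de}{de}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\sib}{sib}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cl}[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{ex}{Example}[section]

\title{Removing One Bidirected Edge from a Linear Structural Equation Model: Global Identifiability is $\forall\R$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

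\begin{abstract}
In this paper, we prove a lower bound for the edge interventions of Yao and Evans. Let $\Sigma$ be the covariance matrix of an acyclic linear structural equation model, and let $\Sigma^*$ be the result of removing one bidirected edge, that is, of setting one error covariance to zero. We show that deciding from the graph whether $\Sigma$ determines $\Sigma^*$ at every parameter value is complete for the universal theory of the reals, and hence coNP-hard. This holds even if the graph is simple, so that every parameter is generically identifiable, and the edge joins a source to a sink. In contrast, we give a necessary and sufficient graphical condition, checkable in polynomial time, when both endpoints are fixable or both are sources. Finally, we obtain two consequences that need no complexity assumption. No monadic second-order condition on vertices and vertex sets is correct for all graphs, and global identifiability can fail even though $\Sigma^*$ is determined by every rational $\Sigma$ in the model.
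\end{abstract}

\section{Introduction}

Many identification questions in causal inference can be answered by inspecting a graph. There are complete and efficient criteria for the effects of vertex interventions in non-parametric models \citep{shpitser2006}, and for the global identifiability of a linear \emph{structural equation model} (SEM) as a whole \citep{drton2011}. \citet{yao2022} began a similar programme for interventions that add or remove one edge of a linear SEM. Their graphical conditions are based on regression, and they leave open how much further such conditions can reach. We show that, for the removal of a bidirected edge, a complete criterion for global identifiability would have to decide whether an arbitrary system of polynomial equations has a real solution.

\subsection{Linear Structural Equation Models}

Let $G$ be an \emph{acyclic directed mixed graph} (ADMG) with vertex set $V$. A \emph{parameter} for $G$ is a pair $\theta=(\Lambda,\Omega)$ of real $V\times V$ matrices. We require that $\lambda_{uv}=0$ unless $u\to v$, that $\Omega$ is positive definite, and that $\omega_{uv}=0$ unless $u=v$ or $u\leftrightarrow v$. As usual, an edge that is present may have coefficient zero. The structural equations are
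$$X=\Lambda^TX+\epsilon,\qquad \epsilon\sim N(0,\Omega).$$
Writing $A=(I-\Lambda)^{-T}$, we have $X=A\epsilon$ and $\Sigma:=\Cov(X)=A\Omega A^T$. The column $A_u$ of $A$ lists the total effects of $u$ on all the vertices.

\subsection{Interventions}

Fix a bidirected edge $a\leftrightarrow b$. Following \citet[Appendix B]{yao2022}, we remove it by replacing $\omega_{ab}$ and $\omega_{ba}$ with zero and keeping everything else. This gives matrices $\Omega^*$ and $\Sigma^*=A\Omega^*A^T$. The difference $\Sigma-\Sigma^*$ is the part of the observed covariance that is due to this one edge.

\begin{dfn}
Two parameters are \emph{equivalent} if they give the same $\Sigma$. A \emph{counterexample} is a pair of equivalent parameters that give different matrices $\Sigma^*$. We say that $\Sigma^*$ is \emph{globally identifiable} if there is no counterexample.
\end{dfn}

Yao and Evans point out that $\Sigma^*$ need not be positive definite. This plays no part in our results. Whenever we construct a counterexample, both of its matrices $\Sigma^*$ will be positive definite, so our theorems also hold if the other parameters are discarded.

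\subsection{Identifiability}

\citet{drton2011} characterised the graphs for which $\Sigma$ always determines the whole parameter, and their condition can be checked in polynomial time. The weaker property of \emph{generic} identifiability allows an exceptional null set of parameters. It holds for every \emph{simple} ADMG, meaning one with at most one edge between each pair of vertices \citep{brito2002}, and for many others \citep{foygel2012}. For the removal of a bidirected edge, \citet[Corollary B.1]{yao2022} give a regression criterion that requires both endpoints to be fixable (see Section \ref{sec: prelim}).

The closest lower bound is due to \citet{dorfler2024}. They show that it is $\forall\R$-hard to decide whether a \emph{given} matrix $\Sigma$ determines the parameter, by writing a polynomial system into the entries of $\Sigma$. Here $\exists\R$ is the class of problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals, and $\forall\R$ is the class of their complements. We have $\mathrm{NP}\subseteq\exists\R$ and $\mathrm{coNP}\subseteq\forall\R$; see \citet{schaefer2024} for a survey. In related work, \citet{kumor2019} show that a certain kind of generalised instrument is NP-hard to find, and \citet{boege2022} shows that the implication problem for Gaussian conditional independence is $\forall\R$-complete.

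In this paper, the input is only a graph with a marked edge. Our main result, Theorem \ref{thm: main}, is that deciding whether $\Sigma^*$ is globally identifiable is $\forall\R$-complete. The hard graphs lie just outside the setting of Yao and Evans. They are simple, the endpoint $a$ has no children and so is fixable, the endpoint $b$ has no parents and one child, and $\omega_{ab}$ is the observed covariance $\sigma_{ab}$. If $b$ is fixable as well, the problem is easy: Corollary \ref{cor: exact} solves that case exactly, and in doing so corrects their criterion.

It matters that only one edge is removed. If we remove \emph{all} the bidirected edges, we obtain $A\diag(\Omega)A^T$, which determines $A$ by uniqueness of the Cholesky factorisation. That intervention is therefore globally identifiable exactly when the whole model is, which can be decided in polynomial time.

\subsection{Outline of the paper}

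In Section \ref{sec: prelim}, we fix notation and compare the error terms of two equivalent parameters. In Section \ref{sec: remove}, we give one necessary and one sufficient graphical condition, and find cases in which they agree. In Section \ref{sec: hard}, we prove the lower bound. In Section \ref{sec: limits}, we deduce limitations on graphical criteria. A standard type of geometric construction is deferred to Appendix \ref{app: staudt}.

\section{Preliminaries}
\label{sec: prelim}

\subsection{Graphical Models}

We write $\pa(v)$, $\an(v)$ and $\de(v)$ for the parents, ancestors and descendants of $v$, where $v$ counts as its own ancestor and descendant. The \emph{siblings} of $v$ form the set $\sib(v)=\{u: u\leftrightarrow v\}$. A \emph{source} has no parents and a \emph{sink} has no children; both may have siblings. The \emph{district} $\dis(v)$ is the connected component of $v$ in the graph of bidirected edges. A vertex $v$ is \emph{fixable} if $\de(v)\cap\dis(v)=\{v\}$, so every sink is fixable. A subscript, as in $\an_W(v)$, refers to the induced subgraph $G_W$.

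\begin{dfn}
Start from $W=V$, and replace $W$ alternately by $\an_W(v)$ and by $\dis_W(v)$ until neither step changes it. The resulting set is the \emph{closure} $\cl{v}$ of $v$.
\end{dfn}

This is the reachable closure of \citet{shpitser2018}. It can be computed in polynomial time. It is connected by its bidirected edges, and each of its vertices has a directed path to $v$ inside it. In particular, $\cl{v}=\{v\}$ if $v$ is a source, and a fixable vertex lies in no closure but its own.

The \emph{graph} of a symmetric matrix has an edge for each non-zero off-diagonal entry. The matrix is \emph{irreducible} if this graph is connected. A positive definite matrix is irreducible if and only if its inverse is.

\subsection{Equivalent Parameters}

Suppose that $\theta$ and $\theta'$ are equivalent. We realise both on one vector $X\sim N(0,\Sigma)$, with errors $\epsilon=(I-\Lambda)^TX$ and $\epsilon'=(I-\Lambda')^TX$. Then $\epsilon'=M\epsilon$, where $A=A'M$ and $M$ is unit lower triangular in a topological order. Put
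$$\Delta_v=\epsilon'_v-\epsilon_v=\sum_{p\in\pa(v)}(\lambda_{pv}-\lambda'_{pv})X_p.$$
If $u$ and $v$ are distinct and are not siblings, then $\omega'_{uv}-\omega_{uv}=0$, which we may write as
\begin{equation}
\label{eqn: pair}
\Cov(\epsilon_u,\Delta_v)+\Cov(\Delta_u,\epsilon'_v)=0.
\end{equation}
In particular, $\Delta_v$ is uncorrelated with $X_u$ for every source $u\neq v$ that is not a sibling of $v$.

The next lemma is a form of the known decompositions by districts and ancestral sets \citep{tian2005,drton2011,drton2016}.

\begin{lem}
\label{lem: closure}
For every $v$, the $v$th rows of $M$ and $M^{-1}$ vanish outside $\cl{v}$. In particular, $\Delta_v=0$ if $\cl{v}=\{v\}$.
\end{lem}

\begin{proof}
Call $W$ \emph{stable} if $\epsilon_W$ and $\epsilon'_W$ span the same space. Equivalently, the rows of $M$ (or of $M^{-1}$) indexed by $W$ vanish outside $W$. Since $V$ is stable, it suffices to show that $\an_W(v)$ and $\dis_W(v)$ are stable whenever $W$ is.

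Restricting $M(I-\Lambda)^T=(I-\Lambda')^T$ to $W\times W$ gives $M_{WW}=(I-\Lambda'_{WW})^T(I-\Lambda_{WW})^{-T}$. For $u,u'\in W$, it follows that $M_{uu'}=0$ unless $u'\in\an_W(u)$. Hence $\an_W(v)$ is stable.

For $u\in W$, let $\rho_u$ be the residual of $\epsilon_u$ after regression on the earlier entries of $\epsilon_W$. As $M_{WW}$ is unit lower triangular, $\epsilon'_W$ gives the same residuals. Errors in different districts of $G_W$ are uncorrelated, so in both cases only errors from the district of $u$ enter the regression. Hence, for a district $D$ of $G_W$, the vector $\rho_D$ spans the same space as each of $\epsilon_D$ and $\epsilon'_D$.
\end{proof}

\section{Removing a Bidirected Edge}
\label{sec: remove}

\subsection{Effect on Covariance}

From the definition of $\Sigma^*$, we have
\begin{equation}
\label{eqn: difference}
\Sigma-\Sigma^*=\omega_{ab}\,(A_aA_b^T+A_bA_a^T).
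\end{equation}
The following is a pointwise version of \citet[Proposition B.3]{yao2022}.

\begin{lem}
\label{lem: pointwise}
Two equivalent parameters give the same $\Sigma^*$ if and only if $\omega_{ab}=\omega'_{ab}$ and, unless this value is zero, $A_a=A'_a$ and $A_b=A'_b$.
\end{lem}

\begin{proof}
\begin{itemize}
\item[($\Leftarrow$)] This is immediate from (\ref{eqn: difference}).
\item[($\Rightarrow$)] By symmetry, assume that $b\notin\an(a)$. Row $a$ of (\ref{eqn: difference}) is then $\omega_{ab}A_b^T$, and its $b$th entry is $\omega_{ab}$. If $\omega_{ab}\neq0$, this row determines $A_b$. The entry $(b,b)$ is $2\omega_{ab}A_{ba}$, which determines $A_{ba}$. Finally, row $b$ is $\omega_{ab}(A_{ba}A_b^T+A_a^T)$, which determines $A_a$.\qedhere
\end{itemize}
\end{proof}

Thus the total effects are needed only when $\omega_{ab}\neq0$, and in that case the edge we are removing may itself supply an instrument.

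\begin{figure}[ht]
\centering
\begin{tikzpicture}[rv/.style={circle, draw, thick, minimum size=6mm, inner sep=0.5mm}, >=stealth]
\begin{scope}
\node[rv] (d) at (0,0) {$d$};
\node[rv] (a) at (1.5,0) {$a$};
\node[rv] (b) at (3,0) {$b$};
\node[rv] (w) at (4.5,0) {$w$};
\draw[->, very thick, blue] (d) -- (a);
\draw[->, very thick, blue] (b) -- (w);
\draw[<->, very thick, red] (a) -- (b);
\draw[<->, very thick, red] (d) to[bend right=40] (a);
\draw[<->, very thick, red] (b) to[bend right=40] (w);
\draw[<->, very thick, red] (d) to[bend left=30] (w);
\end{scope}
\begin{scope}[xshift=7cm]
\node[rv] (d2) at (0,0) {$d$};
\node[rv] (a2) at (1.5,0) {$a$};
\node[rv] (b2) at (3,0) {$b$};
\draw[->, very thick, blue] (d2) -- (a2);
\draw[<->, very thick, red] (a2) -- (b2);
\draw[<->, very thick, red] (d2) to[bend right=40] (a2);
\draw[<->, very thick, red] (d2) to[bend left=40] (b2);
\end{scope}
\end{tikzpicture}
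\caption{The graphs of Example \ref{ex: instrument} (left) and Example \ref{ex: fixable} (right).}
\label{fig: small}
\end{figure}

\begin{ex}
\label{ex: instrument}
In the left graph of Figure \ref{fig: small}, we have $\omega_{ab}=\sigma_{ab}$, so the only unknown in (\ref{eqn: difference}) is $\sigma_{ab}\lambda_{bw}$. Given $\Sigma$ in the model, the only restriction on $\Lambda$ comes from $\omega_{aw}=0$, namely
$$\sigma_{aw}=\sigma_{ab}\lambda_{bw}+\sigma_{dw}\lambda_{da}.$$
Hence $\Sigma^*$ is not determined when $\sigma_{ab}\sigma_{dw}\neq0$. In the graph without $d\leftrightarrow w$, we have $\sigma_{dw}=0$. There $\Sigma^*$ is globally identifiable, although $\lambda_{bw}$ is not.
\end{ex}

\subsection{Graphical Conditions}

Consider the following conditions on the ordered pair $(a,b)$.
\begin{itemize}
\item[(C1)] For every $w$ with $b\in\cl{w}$, we have $\cl{w}\cap(\{a\}\cup\sib(a))=\{b\}$.
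\item[(C2)] For every $w\neq b$ with $b\in\cl{w}$, we have $\cl{a}\cap(\{w\}\cup\sib(w))=\emptyset$.
\end{itemize}

\begin{thm}
\label{thm: conditions}
Let $a\leftrightarrow b$ be an edge of an ADMG.
\begin{itemize}
\item[(i)] If $\Sigma^*$ is globally identifiable, then $(a,b)$ and $(b,a)$ satisfy (C1).
\item[(ii)] If $(a,b)$ and $(b,a)$ satisfy both (C1) and (C2), then $\Sigma^*$ is globally identifiable.
\end{itemize}
\end{thm}

\begin{proof}
(i) We adapt the Laplacian construction of \citet[Section 4]{drton2011}. Suppose that $b\in W=\cl{w}$, and that $W$ contains either $a$ or a sibling $u\neq b$ of $a$. For each vertex of $W\setminus\{w\}$, give coefficient one to a single outgoing edge inside $W$. Give all other directed edges coefficient zero. Then $X_w=\sum_{v\in W}\epsilon_v$.

Let $L$ be the Laplacian of the bidirected part of $G_W$, and take $\Omega_{WW}=L+e_we_w^T$, which is positive definite by connectedness. Extend it by an identity block outside $W$. If $a\notin W$, set in addition $\omega_{ab}=t$ and $\omega_{au}=-t$ for a small $t>0$. The rows of $L$ sum to zero, so $X_w$ is uncorrelated with $\epsilon_v$ for every $v\neq w$. We therefore obtain an equivalent parameter by giving all edges into $w$ coefficient zero, so that $\epsilon'_w=X_w$.

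Now $\omega_{ab}\neq0$. If $w\in\{a,b\}$, then $\omega'_{ab}=0$. Otherwise, $A_{wb}=1$ and $A'_{wb}=0$. By Lemma \ref{lem: pointwise}, we have a counterexample.

The matrix $\Omega^*$ is positive definite. If $a\notin W$, this is because $t$ is small. If $a\in W$, then $\Omega^*_{WW}=L^-+e_ae_a^T+e_be_b^T+e_we_w^T$, where $L^-$ is the Laplacian after deleting $a\leftrightarrow b$, and every component of that graph contains $a$ or $b$. The corresponding matrix for $\theta'$ is the direct sum of a principal submatrix of $\Omega^*$ and the variance of $X_w$, so it is positive definite too.

(ii) Take equivalent parameters and any $w$ with $b\in\cl{w}$. We expand $\Cov(\epsilon_a,\epsilon'_w)$ in two ways using Lemma \ref{lem: closure}. By (C1), this gives
$$M_{wb}\,\omega_{ab}=\sum_{u\in\cl{w}}M_{wu}\,\omega_{au}=\sum_{u\in\cl{a}}(M^{-1})_{au}\,\omega'_{uw}.$$
For $w=b$, the right side is $\omega'_{ab}$, by (C1) for $(b,a)$ applied to $\cl{a}$. Hence $\omega_{ab}=\omega'_{ab}$. For $w\neq b$, the right side is zero by (C2). Also, $M_{wb}=0$ whenever $b\notin\cl{w}$. So if $\omega_{ab}\neq0$, then $Me_b=e_b$, and $A_b=A'Me_b=A'_b$. By symmetry $A_a=A'_a$, and Lemma \ref{lem: pointwise} applies.
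\end{proof}

\begin{cor}
\label{cor: exact}
Suppose that $a$ and $b$ are both fixable, or are both sources. Then $\Sigma^*$ is globally identifiable if and only if $(a,b)$ and $(b,a)$ satisfy (C1), which can be checked in polynomial time. When both are fixable, the condition reads
$$\sib(a)\cap\cl{b}=\{b\}\quad\text{and}\quad\sib(b)\cap\cl{a}=\{a\}.$$
\end{cor}

\begin{proof}
If $b$ is fixable, then $b\in\cl{w}$ only for $w=b$, so (C2) is vacuous. If $a$ is fixable too, then $a\notin\cl{b}$, and (C1) takes the stated form. If instead $a$ is a source, then $\cl{a}=\{a\}$, and (C2) follows from (C1) because $w\in\cl{w}$. The same arguments apply to $(b,a)$.
\end{proof}

\begin{ex}
\label{ex: fixable}
In the right graph of Figure \ref{fig: small}, both $a$ and $b$ are sinks and $\an(b)=\{b\}$, so the hypotheses of \citet[Corollary B.1]{yao2022} hold. However, every pair of vertices is joined by a bidirected edge, so each $\Sigma$ is compatible with every value of $\lambda_{da}$. Since $\sigma^*_{ab}=\lambda_{da}\sigma_{db}$, the matrix $\Sigma^*$ is not even generically identifiable. Their criterion therefore needs a further hypothesis. Corollary \ref{cor: exact} detects the failure, as $d\in\sib(b)\cap\cl{a}$.
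\end{ex}

\section{Removing an Edge between a Source and a Sink}
\label{sec: hard}

Corollary \ref{cor: exact} covers an edge between two sinks or two sources. We now show that an edge between a source and a sink is as hard as the general case. In Example \ref{ex: instrument}, when $\sigma_{ab}\neq0$, we could change the equation for $w$ only by changing the equation for $a$ too. We shall build a graph in which these two changes force many further equations to change at once.

\subsection{Zeros in a Matrix and its Inverse}

Let $H$ and $J$ be undirected graphs on $N=\{1,\dots,n\}$.

\begin{dfn}
A positive definite $n\times n$ matrix $\Psi$ is \emph{admissible} for $(H,J)$ if it is irreducible, its graph is contained in $H$, and the graph of $\Psi^{-1}$ is contained in $J$.
\end{dfn}

These are the irreducible matrices in a Gaussian double Markovian model \citep{boege2023}. We define an ADMG $G(H,J)$ on $3n+6$ vertices by the following table, where $i$ ranges over $N$ and $t_0$ stands for $h$.

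\begin{center}
\begin{tabular}{c|l|l}
Vertex & Parents & Siblings\\\hline
$i$ & none & $x_i$, $w$, the neighbours of $i$ in $H$; also $g$, $r$ if $i=1$\\
$g$ & none & $1$, $r$, $a$, $w$\\
$r$ & none & $1$, $g$, $b$\\
$b$ & none & $r$, $a$\\
$x_i$ & $g$, $i$, the neighbours of $i$ in $J$ & $i$, $t_i$\\
$h$ & $x_1,\dots,x_n$ & $a$\\
$t_i$ & $t_{i-1}$ & $x_i$\\
$a$ & $t_n$ & $g$, $h$, $b$\\
$w$ & $1$, $r$, $b$ & $g$, $1,\dots,n$
\end{tabular}
\end{center}

The vertices $a$ and $w$ are sinks, and $\an(a)$ consists of all vertices except $b$, $r$ and $w$. Hence $\omega_{ab}=\sigma_{ab}$, $A_a=e_a$ and $A_b=e_b+\lambda_{bw}e_w$. By Lemma \ref{lem: pointwise}, two equivalent parameters form a counterexample if and only if
\begin{equation}
\label{eqn: target}
\sigma_{ab}\neq0\quad\text{and}\quad\lambda_{bw}\neq\lambda'_{bw}.
\end{equation}

\begin{prop}
\label{prop: sound}
If $G(H,J)$ has a counterexample with covariance matrix $\Sigma$, then the conditional covariance matrix $\Psi=\Sigma_{NN\cdot g}$ is admissible.
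\end{prop}

\begin{proof}
\emph{Step 1: the change at $w$ involves the vertex $1$.} Write $\Delta_w=\delta_bX_b+\delta_rX_r+\delta_1X_1$, where $\delta_b\neq0$ by (\ref{eqn: target}). The sources $b$ and $r$ are not siblings of $w$, so $\Delta_w$ is uncorrelated with $X_b$ and $X_r$. If $\delta_1$ were zero, $\Delta_w$ would be uncorrelated with itself. Hence $\delta_1\neq0$.

\emph{Step 2: the change at $a$ forces many edges to be non-zero.} We have $\Cov(\epsilon_a,\Delta_w)=\delta_b\omega_{ab}\neq0$, so (\ref{eqn: pair}) with $(u,v)=(a,w)$ gives $\Delta_a\neq0$. Let $G^\circ$ be the subgraph of edges whose coefficient is non-zero in $\theta$ or in $\theta'$, and let $W$ be the closure of $a$ in $G^\circ$. Both $\theta$ and $\theta'$ are parameters for $G^\circ$, so $W\neq\{a\}$ by Lemma \ref{lem: closure}.

As $W$ is a bidirected-connected subset of $\an(a)$, it contains $g$ or $h$. It therefore contains a directed path from one of these to $a$, and every such path visits all of $t_1,\dots,t_n$. So each $t_i$ is joined to $a$ by a bidirected path in $G^\circ$ that avoids $b$, $r$ and $w$. From the table, this path has the form
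$$t_i\leftrightarrow x_i\leftrightarrow i\leftrightarrow\dots\leftrightarrow1\leftrightarrow g\leftrightarrow a,$$
where the part from $i$ to $1$ lies in $N$. Hence every edge $i\leftrightarrow x_i$ belongs to $G^\circ$, and the matrix $\Sigma_{NN}=\Omega_{NN}=\Omega'_{NN}$ is irreducible. The only sibling of $g$ in $N$ is $1$, so $\Psi$ and $\Sigma_{NN}$ have the same off-diagonal entries. Thus $\Psi$ is irreducible and its graph is contained in $H$.

\emph{Step 3: the form of a change at $x_i$.} Let $\xi$ be the residual of $X_N$ after regression on $X_g$. Put $K=(k_{ij})=\Psi^{-1}$ and $Y=K\xi$. Then $Y_i$ is a linear combination of $X_g,X_1,\dots,X_n$ in which $X_j$ has coefficient $k_{ij}$. Up to scale, it is the only such combination that is uncorrelated with $X_g$ and with all $X_j$ for $j\in N\setminus\{i\}$. The variable $\Delta_{x_i}$ is also a combination of these sources, and by (\ref{eqn: pair}) it has the same property. Hence $\Delta_{x_i}=c_iY_i$ for some $c_i\in\R$.

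\emph{Step 4: every $x_i$ changes.} Suppose that $c_j=0$. Then $\omega_{jx_j}=\omega'_{jx_j}$, and this value is non-zero by Step 2. Moreover, (\ref{eqn: pair}) shows that $\Cov(\epsilon_{x_j},\Delta_v)=0$ for $v=w$ and for $v=x_i$ with $i\neq j$. If $j=1$, the case $v=w$ gives $\delta_1\omega_{1x_1}=0$, contrary to Step 1. So $c_1\neq0$. The case $v=x_i$ gives $c_ik_{ij}\omega_{jx_j}=0$. So $k_{ij}=0$ whenever $c_i\neq0$ and $c_j=0$. Since $K$ is irreducible, every $c_i$ is non-zero.

It follows that $Y_i=\Delta_{x_i}/c_i$ involves only the parents of $x_i$. That is, the graph of $K$ is contained in $J$.
\end{proof}

For the converse, we need a vector without zero entries to carry the change along the path $t_1\to\dots\to t_n$.

\begin{lem}
\label{lem: z}
Let $K$ be positive definite and irreducible. There is a diagonal matrix $C$ such that $C-K$ is positive definite and $z=(C-K)^{-1}Ke_1$ has no zero entry.
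\end{lem}

\begin{proof}
Take $C^{-1}=\diag(s_1,\dots,s_n)$ with all $s_i$ small and positive. Then $C-K$ is positive definite and $z=\sum_{m\geq1}(C^{-1}K)^me_1$, so
$$z_i=\sum_{m\geq1}\ \sum_{i_1=i,\,i_2,\dots,i_m}s_{i_1}\cdots s_{i_m}\,k_{i_1i_2}\cdots k_{i_{m-1}i_m}k_{i_m1}.$$
The coefficient of $s_1$ in $z_1$ is $k_{11}>0$. For $i\neq1$, let $i=i_1,\dots,i_m,1$ be a shortest path in the graph of $K$. It has no chords, so no other ordering of its vertices contributes to the coefficient of $s_{i_1}\cdots s_{i_m}$. That coefficient is therefore non-zero. Hence each $z_i$ is a non-zero analytic function of $s$, and we may choose $s$ outside their zero sets.
\end{proof}

\begin{prop}
\label{prop: complete}
If there is an admissible matrix $\Psi$, then $G(H,J)$ has a counterexample in which both matrices $\Sigma^*$ are positive definite.
\end{prop}

\begin{proof}
Let $K=\Psi^{-1}$, and take $C$ and $z$ from Lemma \ref{lem: z}. We shall construct one Gaussian vector $X$ that satisfies two different systems of structural equations. Let
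$$\xi\sim N(0,\Psi),\qquad\zeta\sim N(0,C-K),\qquad\tau\sim N(0,I_n),\qquad\nu_g,\nu_r,\nu_b,\nu_h,\nu_a,\nu_w\sim N(0,1)$$
be independent. Put $Y=K\xi$, so that $\Cov(Y)=K$ and $\Cov(Y,\xi)=I$. For a constant $\kappa>0$, define
\begin{align*}
X_g&=\nu_g, & X_1&=\xi_1+\nu_g,\qquad X_i=\xi_i\quad(i\neq1),\\
X_b&=\nu_b, & X_r&=\nu_b+\nu_g+\nu_r,\\
X_{x_i}&=\tau_i+\zeta_i, & X_h&=\nu_h+\textstyle\sum_iz_iX_{x_i},\\
X_{t_i}&=-z_i^{-1}\big(X_h-\textstyle\sum_{j\leq i}z_j\tau_j\big), & X_a&=\nu_g-Y_1+2z_1\nu_b-(1+2z_1)\nu_r+\kappa\nu_a,\\
X_w&=\nu_w-e_1^T(C-K)^{-1}\zeta.
\end{align*}
These $3n+6$ variables determine $\xi$, $\zeta$, $\tau$ and the $\nu$'s, so their covariance matrix $\Sigma$ is positive definite.

In both systems, each source is its own error, $\epsilon_h=\nu_h$ and $\epsilon_{t_i}=\tau_i$. This is allowed because $X_{t_i}-\tau_i$ is a multiple of $X_{t_{i-1}}$. For the remaining vertices, note that $Y_i=\sum_jk_{ij}X_j-k_{i1}X_g$ is a combination of the parents of $x_i$, and that
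$$Z:=-z_nX_{t_n}=\nu_h+z^T\zeta,\qquad U:=X_1-\tfrac12X_r+\tfrac12X_b=\xi_1+\tfrac12(\nu_g-\nu_r)$$
are combinations of the parents of $a$ and of $w$ respectively. The two systems $\theta^+$ and $\theta^-$ are given by
$$\epsilon^\pm_{x_i}=X_{x_i}\pm Y_i,\qquad\epsilon^\pm_a=X_a\pm Z,\qquad\epsilon^\pm_w=X_w\pm U.$$

We must check that the errors of non-siblings are uncorrelated. Among the errors common to both systems, the only correlated pairs are edges of $H$ and the pairs $\{1,g\}$, $\{1,r\}$, $\{g,r\}$ and $\{r,b\}$. Their covariances with the other errors are as follows.
$$\begin{array}{c|cccccc}
 & X_j & X_g & X_r & X_b & \epsilon_h & \epsilon_{t_j}\\\hline
\epsilon^\pm_{x_i} & \pm\mathbf{1}_{i=j} & 0 & 0 & 0 & 0 & \mathbf{1}_{i=j}\\
\epsilon^\pm_a & 0 & 1 & 0 & 2z_1 & \pm1 & 0\\
\epsilon^\pm_w & \pm(\psi_{1j}+\frac12\mathbf{1}_{j=1}) & \pm\frac12 & 0 & 0 & 0 & 0
\end{array}$$
Every entry that can be non-zero corresponds to a bidirected edge. Finally,
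\begin{align*}
\Cov(\epsilon^\pm_{x_i},\epsilon^\pm_{x_j})&=(C-K)_{ij}+k_{ij}=0\qquad(i\neq j),\\
\Cov(\epsilon^\pm_{x_i},\epsilon^\pm_a)&=\pm\big(((C-K)z)_i-k_{i1}\big)=0,\\
\Cov(\epsilon^\pm_{x_i},\epsilon^\pm_w)&=-\mathbf{1}_{i=1}+\mathbf{1}_{i=1}=0,\\
\Cov(\epsilon^\pm_a,\epsilon^\pm_w)&=\pm\big(\Cov(X_a,U)+\Cov(Z,X_w)\big)=\pm(z_1-z_1)=0.
\end{align*}
Hence $\theta^+$ and $\theta^-$ are equivalent parameters for $G(H,J)$. They have $\sigma_{ab}=2z_1\neq0$ and $\lambda^\pm_{bw}=\mp\frac12$, so they satisfy (\ref{eqn: target}). The constant $\kappa$ enters the error covariance matrices only through their $(a,a)$ entries. For large $\kappa$, both therefore remain positive definite when $\omega_{ab}$ is set to zero.
\end{proof}

\subsection{Simple Graphs}

The graph $G(H,J)$ is not simple, since each of the edges $i\to x_i$ and $1\to w$ is accompanied by a bidirected edge. All of these edges leave a source, which lets us eliminate the double edges.

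\begin{dfn}
To \emph{split} a source $p\notin\{a,b\}$, add two vertices $p_1$ and $p_2$, replace each edge $p\to v$ by the edges $p_1\to v$ and $p_2\to v$, and then add $p\leftrightarrow p_1\leftrightarrow p_2$ and $p\to p_2$.
\end{dfn}

\begin{lem}
\label{lem: split}
Let $\widehat G$ be obtained from $G$ by splitting $p$.
\begin{itemize}
\item[(i)] A counterexample for $G$ gives one for $\widehat G$. If both matrices $\Sigma^*$ are positive definite in the first, then they are in the second.
\item[(ii)] A counterexample for $\widehat G$ with covariance matrix $\widehat\Sigma$ gives one for $G$ whose covariances lie in the field generated by the entries of $\widehat\Sigma$.
\end{itemize}
\end{lem}

\begin{proof}
None of $p$, $p_1$ and $p_2$ is a descendant of $a$ or $b$. Both constructions below will therefore preserve $\omega_{ab}$ and the total effects of $a$ and $b$. By Lemma \ref{lem: pointwise}, it is enough to show that they preserve equivalence.

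(i) Let $\nu_1,\nu_2$ be new independent standard normal variables, and put
$$\widehat X_p=X_p+\nu_1,\qquad\widehat X_{p_1}=\nu_1+\nu_2,\qquad\widehat X_{p_2}=\widehat X_p+\nu_2.$$
Keep the other variables, and substitute $X_p=\widehat X_{p_2}-\widehat X_{p_1}$ in both systems of equations. The errors of $p$, $p_1$ and $p_2$ become $\epsilon_p+\nu_1$, $\nu_1+\nu_2$ and $\nu_2$, and the others are unchanged. This gives equivalent parameters for $\widehat G$. The new error vector is $T(\epsilon,\nu_1,\nu_2)$ for an invertible matrix $T$ that fixes $e_a$ and $e_b$. Hence $\widehat\Omega^*=T(\Omega^*\oplus I_2)T^T$, which is positive definite if $\Omega^*$ is.

(ii) The closures of $p$, $p_1$ and $p_2$ are singletons, so their errors are the same for both parameters. Let $\pi$ denote taking the residual after regression on $(\epsilon_{p_1},\epsilon_{p_2})$. It fixes $\epsilon_v$ and $\epsilon'_v$ for $v\in V\setminus\{p\}$, and satisfies $\pi\widehat X_{p_1}=0$ and $\pi\widehat X_{p_2}=\lambda_{pp_2}\pi\widehat X_p$. Apply $\pi$ to both systems of equations. We obtain two systems on $G$ for the single vector $(\pi\widehat X_v)_{v\in V}$. In the first, $p\to v$ has coefficient $\lambda_{pp_2}\lambda_{p_2v}$ and $\Cov(\pi\epsilon_p,\epsilon_v)=\omega_{pv}$ for $v\neq p$, and likewise in the second. The errors remain linearly independent, so these are equivalent parameters for $G$. Finally, $\epsilon_{p_1}=\widehat X_{p_1}$ and $\epsilon_{p_2}$ is the residual of $\widehat X_{p_2}$ on $\widehat X_p$. The new covariances are therefore obtained from $\widehat\Sigma$ by field operations.
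\end{proof}

\subsection{Orthogonal Representations}

An \emph{orthogonal representation} of an undirected graph $\Gamma$ in $\R^d$ assigns a non-zero vector to each vertex, so that adjacent vertices receive orthogonal vectors.

Let $\Gamma$ have vertex set $Q\neq\emptyset$, and let $N$ be the disjoint union of $Q$ and a set $S$ of size $d\geq1$, numbered with $S$ first. Let $H_{\Gamma,d}$ contain all pairs except the edges of $\Gamma$. Let $J_{\Gamma,d}$ contain all pairs except those inside $Q$.

\begin{lem}
\label{lem: orthogonal}
There is an admissible matrix $\Psi$ for $(H_{\Gamma,d},J_{\Gamma,d})$ if and only if $\Gamma$ has an orthogonal representation in $\R^d$. In that case, $\Psi_{QS}\Psi_{SS}^{-1}\Psi_{SQ}$ is the Gram matrix of such a representation.
\end{lem}

\begin{proof}
\begin{itemize}
\item[($\Leftarrow$)] Rotate the vectors so that none has a zero coordinate, and let them be the columns of $B$. Put
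$$\Psi=\begin{pmatrix}I&B\\B^T&I+B^TB\end{pmatrix}.$$
This matrix is positive definite and irreducible, it vanishes on the edges of $\Gamma$, and $(\Psi^{-1})_{QQ}=I$.
\item[($\Rightarrow$)] Put $v_q=\Psi_{SS}^{-1/2}\Psi_{Sq}$. Since $(\Psi^{-1})_{QQ}$ is diagonal, so is its inverse $\Psi_{QQ}-\Psi_{QS}\Psi_{SS}^{-1}\Psi_{SQ}$. Hence $\psi_{qq'}=v_q\cdot v_{q'}$ for distinct $q,q'\in Q$, and adjacent vertices have orthogonal vectors. If $v_q=0$, then $q$ is isolated in the graph of $\Psi$, contrary to irreducibility.\qedhere
\end{itemize}
\end{proof}

Let $G_{\Gamma,d}$ be the result of splitting every vertex of $N$ in $G(H_{\Gamma,d},J_{\Gamma,d})$.

\begin{thm}
\label{thm: representation}
The graph $G_{\Gamma,d}$ is a simple ADMG on $5(|Q|+d)+6$ vertices, in which $a$ is a sink, $b$ is a source with one child, and $\omega_{ab}=\sigma_{ab}$. The matrix $\Sigma^*$ is globally identifiable if and only if $\Gamma$ has no orthogonal representation in $\R^d$.
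\end{thm}

\begin{proof}
After $p$ is split, no child of $p$, $p_1$ or $p_2$ is also a sibling of that vertex. So the graph is simple. Splitting does not affect the stated properties of $a$ and $b$. The equivalence follows from Propositions \ref{prop: sound} and \ref{prop: complete} and Lemmas \ref{lem: split} and \ref{lem: orthogonal}.
\end{proof}

It remains to encode polynomial equations by orthogonal representations. We do this in Appendix \ref{app: staudt} by known methods.

\begin{lem}
\label{lem: staudt}
For each finite system $\Phi$ of polynomial equations in $m$ variables with integer coefficients, there is a graph $\Gamma_\Phi$ that has an orthogonal representation in $\R^3$ if and only if $\Phi$ has a solution in $[\frac12,2]^m$. For every such representation, some solution in $[\frac12,2]^m$ has its coordinates in the field generated by the entries of the Gram matrix. If every equation has the form $y_i=1$, $y_i+y_j=y_k$ or $y_iy_j=1$, then $\Gamma_\Phi$ can be constructed in polynomial time.
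\end{lem}

\begin{thm}
\label{thm: main}
Given an ADMG and an edge $a\leftrightarrow b$, it is $\forall\R$-complete to decide whether $\Sigma^*$ is globally identifiable. This remains true for simple ADMGs in which $a$ is a sink, $b$ is a source with one child, and $\omega_{ab}=\sigma_{ab}$ for every parameter.
\end{thm}

\begin{proof}
The existence of a counterexample is an existential sentence of polynomial length. Its unknowns are the two parameters, Cholesky factors of $\Omega$ and $\Omega'$ with positive diagonals, the common matrix $\Sigma$, and the two matrices $\Sigma^*$. For each parameter, it requires $(I-\Lambda)^T\Sigma(I-\Lambda)=\Omega$ and $(I-\Lambda)^T\Sigma^*(I-\Lambda)=\Omega^*$, and it requires the two matrices $\Sigma^*$ to differ. So the problem lies in $\forall\R$.

\citet{abrahamsen2018} proved that it is $\exists\R$-complete to decide whether a system $\Phi$ of equations of the three forms in Lemma \ref{lem: staudt} has a solution in $[\frac12,2]^m$. By that lemma and Theorem \ref{thm: representation}, $\Phi$ has no such solution if and only if $\Sigma^*$ is globally identifiable in $G_{\Gamma_\Phi,3}$.
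\end{proof}

\section{Limitations of Graphical Criteria}
\label{sec: limits}

By Theorem \ref{thm: main}, Corollary \ref{cor: exact} has no polynomial-time extension to all graphs unless $\mathrm{P}=\mathrm{NP}$. Unless $\mathrm{NP}=\mathrm{coNP}$, global identifiability of $\Sigma^*$ cannot always be certified by a structure of polynomial size that is checkable in polynomial time, such as a system of adjustment sets and instruments. The two limitations in this section hold without any such assumption.

\subsection{Conditions on Vertex Sets}

A \emph{monadic second-order} sentence is built from the relations $\to$, $\leftrightarrow$, $=$ and $\in$ and the constants $a$ and $b$, using Boolean connectives and quantifiers over vertices and sets of vertices. Such sentences can describe ancestors, districts, Markov blankets and closures, in $G$ or in any induced subgraph. They express the regression criteria of \citet{yao2022}, the criterion of \citet{drton2011}, and conditions (C1) and (C2).

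\begin{cor}
No monadic second-order sentence holds for exactly those ADMGs with an edge $a\leftrightarrow b$ in which $\Sigma^*$ is globally identifiable.
\end{cor}

\begin{proof}
Let $\Gamma$ be the complete graph on $k$ vertices. By Propositions \ref{prop: sound} and \ref{prop: complete} and Lemma \ref{lem: orthogonal}, $\Sigma^*$ is globally identifiable in $G(H_{\Gamma,d},J_{\Gamma,d})$ if and only if $k>d$.

Identify $N$ with the positions of the word $0^d1^k$. Regard $i$, $x_i$ and $t_i$ as three copies of position $i$, and the other six vertices as further copies of the first position. Whether a given copy of $i$ has an edge of a given type to a given copy of $j$ depends only on the letters at $i$ and $j$, on whether they are equal or one is the successor of the other, and on whether they are first or last. A set of vertices is coded by nine sets of positions. A sentence about the graph therefore translates into a monadic second-order sentence about the word. Every language defined by such a sentence is regular \citep{buchi1960}, but $\{0^d1^k:k>d\geq1\}$ is not.
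\end{proof}

\subsection{Rational Covariance Matrices}

The counterexamples in Theorem \ref{thm: conditions} can be taken to have rational entries. In general, a search through rational matrices will not find one.

\begin{cor}
For every real algebraic number $\alpha$, there is a simple ADMG with an edge $a\leftrightarrow b$ such that $\Sigma^*$ is not globally identifiable, and $\alpha$ lies in the field generated by the entries of $\Sigma$ for every counterexample. In particular, if $\alpha$ is irrational, then every rational $\Sigma$ in the model determines $\Sigma^*$.
\end{cor}

\begin{proof}
Choose an invertible affine map with rational coefficients that sends $\alpha$ to a point $\tilde\alpha\in[\frac12,2]$, and sends its other real conjugates outside this interval. Let $\Phi$ be the equation $f(y)=0$, where $f$ is the minimal polynomial of $\tilde\alpha$ with denominators cleared. Its only solution in $[\frac12,2]$ is $\tilde\alpha$. By Lemma \ref{lem: staudt} and Theorem \ref{thm: representation}, $G_{\Gamma_\Phi,3}$ has a counterexample. From the covariance matrix of any counterexample, we obtain $\tilde\alpha$ by field operations, using Lemma \ref{lem: split}(ii), Proposition \ref{prop: sound} and Lemmas \ref{lem: orthogonal} and \ref{lem: staudt} in turn.
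\end{proof}

\section{Conclusion}

We have determined the complexity of deciding whether the removal of one bidirected edge is globally identifiable. If both endpoints are fixable, as Yao and Evans assume, the answer is given by the two set equalities of Corollary \ref{cor: exact}. If we drop this assumption at just one endpoint, the problem becomes $\forall\R$-complete, even for simple graphs.

Our lower bound concerns global identifiability only. Since the hard graphs are simple, the parameters at which identification fails form a null set, and the difficulty lies in deciding whether that set is empty. Our graphs also have vertices of large degree. We leave open whether the problem remains hard when the degrees are bounded.

\appendix

\section{Proof of Lemma \ref{lem: staudt}}
\label{app: staudt}

We use von Staudt's geometric arithmetic, as in \citet{mnev1988}; see \citet{herrmann2013} for a closely related use of cross products. To fix coordinates, we use the thirteen-vertex graph of \citet{yu2012}. Throughout, we identify a vertex with its vector, which matters only up to a non-zero scalar.

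\subsubsection*{Coordinates}

Take a triangle $E_0,E_1,E_2$, with indices modulo $3$. For each $k$, add vertices $F_k^+$ and $F_k^-$ that form a triangle with $E_k$. For each of the four triples $(F_0^\pm,F_1^\pm,F_2^\pm)$ with an even number of plus signs, add a common neighbour.

In any representation in $\R^3$, we may choose orthonormal coordinates so that
$$E_k=e_k,\qquad F_k^+=s_ke_{k+1}+c_ke_{k+2},\qquad F_k^-=c_ke_{k+1}-s_ke_{k+2},\qquad(c_k,s_k)\neq(0,0).$$
The common neighbours can be given non-zero vectors if and only if the four triples are linearly dependent. Taking determinants, this means that
$$c_0c_1c_2=s_0s_1s_2\qquad\text{and}\qquad c_ks_is_j=s_kc_ic_j\quad\text{whenever }\{i,j,k\}=\{0,1,2\}.$$
If $s_k=0$, these give $c_ic_j=s_is_j=s_ic_j=c_is_j=0$, which is impossible. So we may scale to $s_0=s_1=s_2=1$. The equations then say that $c_0c_1c_2=1$ and each $c_k=\pm1$. After replacing each $e_k$ by $c_ke_k$, we have $F_k^\pm=e_{k+1}\pm e_{k+2}$ up to scalars. Conversely, these vectors satisfy the equations.

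\subsubsection*{Arithmetic}

Regard $(1,x,y)$ as the point $(x,y)$ of the plane and $(0,x,y)$ as a direction. Represent a line by the vector orthogonal to its points. If two vertices never receive parallel vectors, then a new common neighbour must receive their cross product, and it imposes no constraint on them. In this way we may add the line through two distinct points, or the intersection of two distinct lines. We already have the points $(0,0)$ and $(1,0)$, the horizontal and vertical directions, and the directions of slope $\pm1$.

Represent a number $y$ by the point $(y,0)$. Lines of slope $-1$ take us from $(y,0)$ to $(0,y)$ and back. From $y$ and $y'$ we can therefore construct the point $(y,y')$ as the intersection of a vertical and a horizontal line.
\begin{itemize}
\item The line of slope $-1$ through $(y,y')$ meets the horizontal axis at $(y+y',0)$.
\item The line through $(0,0)$ and $(1,y')$ meets the vertical line through $(y,0)$ at $(y,yy')$. From this point we obtain $(0,yy')$, and then $(yy',0)$.
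\item An edge between the point $(y,0)$ and the vertical line through $(y',0)$ imposes exactly the condition $y=y'$.
\end{itemize}
For all real $y$ and $y'$, each step joins distinct points or intersects distinct lines. We can construct $2=1+1$. We can also construct $\frac12$, by intersecting the line of slope $1$ through $(0,0)$ with the line of slope $-1$ through $(1,0)$, and projecting vertically. Thus we have vertices $R=(2,1,0)$ and $R'=(1,2,0)$.

\subsubsection*{Variables}

For each variable, add a triangle $P,\ell,\ell'$, and join $\ell$ to $R$ and $\ell'$ to $R'$. A non-zero vector $P=(p_0,p_1,p_2)$ extends to $\ell$ and $\ell'$ if and only if
$$0=(P\times R)\cdot(P\times R')=(2p_1-p_0)(p_1-2p_0)+4p_2^2.$$
Indeed, if both cross products are non-zero, they must be $\ell$ and $\ell'$. If $P\times R=0$, the equation holds and we may take $\ell'=P\times R'$ and $\ell=P\times\ell'$. The case $P\times R'=0$ is symmetric.

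The equation forces $p_0\neq0$ and $y:=p_1/p_0\in[\frac12,2]$, and every $y$ in this interval occurs. Projecting $P$ vertically gives the point $(y,0)$. Moreover,
$$y=\frac{(P\cdot E_1)(F_2^+\cdot E_0)}{(P\cdot E_0)(F_2^+\cdot E_1)}.$$
This expression is unchanged by orthogonal transformations and by rescaling the vectors, so $y$ lies in the field generated by the entries of the Gram matrix.

\subsubsection*{Equations}

Write each equation of $\Phi$ as an equality of two polynomials with non-negative integer coefficients. Construct both sides from the variables, $0$ and $1$ by additions and multiplications, and impose their equality. The representations of the resulting graph $\Gamma_\Phi$ give solutions in $[\frac12,2]^m$, and every such solution extends to a representation. Each variable, and each equation of the three special forms, needs only a bounded number of vertices. This completes the proof.\qed

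\end{document}
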